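# CONVERGENCE OF THE MULTIPLIERS IN THE APPROXIMATE ALTERNATING LINEARIZATION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating linearization method minimizes the sum of a closed proper convex function and a finite convex function on $R^n$. Its known convergence theorems describe only the accumulation points of the multipliers. We ask when the whole multiplier sequence converges, assuming bounded proximal parameters and subproblem errors measured by $\varepsilon$-subgradients. If a minimizer exists and the errors are summable, it converges whenever both functions have a local property (P). This property holds for differentiable, piecewise linear-quadratic and univariate functions and for sums of Euclidean norms of affine maps, and it does not require a unique multiplier. Summability cannot be weakened. Property (P) cannot be dropped for either function, since the exact method has divergent multipliers on a problem in $R^2$. With a safeguarded descent test, the primal convergence results need only errors tending to zero. For solvable piecewise linear-quadratic problems with a constant proximal parameter and geometrically decreasing errors, the values, centers and multipliers converge as $O(e^{-c\sqrt k})$, null steps included, and $\sqrt k$ is the exact worst-case order.

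AMS Mathematics Subject Classification: 90C25, 65K05, 49M27.

*Key words and phrases*: convex programming, alternating linearization, multiplier convergence, approximate subdifferential, error bound.

## 1. Introduction

Decomposition methods replace an optimization problem by a sequence of subproblems, each involving only part of the data. We consider the problem

$$\min_x F(x)=h(x)+f(x), \tag{1}$$

where $h:R^n\to(-\infty,+\infty]$ is closed, proper and convex, and $f:R^n\to R$ is convex. A *multiplier* at a minimizer $\hat x$ is an element of $\partial f(\hat x)\cap(-\partial h(\hat x))$. Multipliers solve the Fenchel dual of (1), so they are the objects of interest when (1) is itself a dual problem.

Operator splitting methods, see [15, 6], treat $h$ and $f$ separately but do not decrease $F$ monotonically. The alternating linearization method of Kiwiel, Rosa and Ruszczyński [11] obtains descent through a test borrowed from bundle methods. It alternates between the subproblems

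$$\min_x\ h(x)+\widetilde f_k(x)+\tfrac12\mu_k\|x-x^k\|^2,\qquad \min_x\ \widetilde h_k(x)+f(x)+\tfrac12\mu_{k+1}\|x-x^{k+1}\|^2,$$

where $\widetilde f_k$ and $\widetilde h_k$ are linear models with slopes $g_f^{k-1}$ and $g_h^k$. Li, Pang and Xia [12] allowed errors $\varepsilon_k=\varepsilon_0\gamma^k$ in the subproblems. Their main result [12, Theorem 2], modelled on [11, Theorem 4.8], states that the centers $x^k$ converge to a minimizer when one exists. About the slopes it states only that they are bounded and that their accumulation points satisfy the optimality conditions.

The same statement about accumulation points appears in the later work on structured regularization, see [14, Theorem 1]. Inexact function evaluations were treated by Kiwiel [10]. For the multi-block extension of the method, Du, Lin and Ruszczyński [4] proved the iteration bound $O(\epsilon^{-1}\ln\epsilon^{-1})$ for accuracy $\epsilon$, assuming exact subproblems, a unique minimizer and quadratic growth. If every step is accepted and the subproblems are exact with constant $\mu_k$, the method becomes Douglas–Rachford splitting, whose multipliers converge by Fejér monotonicity, see [6, 14]. That argument does not survive null steps. To our knowledge, it has not been decided whether the multipliers of alternating linearization converge.

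In this paper we answer this question for proximal parameters in a compact subinterval of $(0,\infty)$.

- If (1) is solvable, the errors are summable, and $f$ and $h$ have the property (P) of Section 3, then the whole multiplier sequence converges (Theorem 1). No uniqueness, strict complementarity or growth condition is needed. Generalized lasso, group lasso and total variation problems are covered.
- Neither summability nor property (P) can be omitted (Theorem 3). In particular, the multipliers of the exact method of [11] can diverge.
- For solvable piecewise linear-quadratic problems, with constant $\mu_k$ and errors $O(e^{-c\sqrt k})$, accuracy $\epsilon$ in the values, centers and multipliers is reached in $O(\ln^2\epsilon^{-1})$ iterations, and this order is attained (Theorems 2 and 4). On this class, the result replaces the bound of [4] by a sharp one.

Theorem 1 also shows that, with a safeguarded test, the conclusions of [12, Theorem 2] hold for arbitrary errors $\varepsilon_k\to0$. That part follows the pattern of [11] and uses the familiar device of lowering a linearization by its error, see [9].

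Section 2 describes the algorithm and its basic estimates. Section 3 studies property (P). Section 4 contains the convergence analysis, and Section 5 shows that the results are sharp.

## 2. The approximate alternating linearization algorithm

Recall that $g\in\partial_\varepsilon\varphi(z)$ means that $z\in\operatorname{dom}\varphi$ and $\varphi(x)\ge\varphi(z)+\langle g,x-z\rangle-\varepsilon$ for all $x$. We fix $\beta\in(0,1)$, bounds $0<\mu_{\min}\le\mu_{\max}<\infty$, errors $\varepsilon_k\ge0$ and allowances $\theta_k\ge0$. The letters $C$ and $c$ denote positive constants that do not depend on $k$ and may change from line to line.

**Notations**

| Symbol | Meaning |
|---|---|
| $e_k$ | $\varepsilon_{k-1}+\varepsilon_k$ |
| $w_k(x)$ | $\frac12\mu_k\Vert x-x^k\Vert^2$ |
| $\bar h_k(x)$ | $h(z_h^k)+\langle g_h^k,x-z_h^k\rangle-\varepsilon_k$ |
| $\bar f_k(x)$ | $f(z_f^k)+\langle g_f^k,x-z_f^k\rangle-\varepsilon_k$ |
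| $\ell_k$ | $\bar h_k+\bar f_{k-1}$ |
| $s_k$ | $g_h^k+g_f^{k-1}$, the gradient of $\ell_k$ |
| $d_k$ | $z_h^{k+1}-z_f^k$ |
| $K$ | the set of indices of descent steps |

**Algorithm A.**

**Step 0** (Initiation). Choose $x^1\in\operatorname{dom}h$, $z_f^0\in R^n$, $g_f^0\in\partial_{\varepsilon_0}f(z_f^0)$ and $\mu_1\in[\mu_{\min},\mu_{\max}]$. Set $k=1$.

**Step 1** ($h$-subproblem). Find $z_h^k$ such that
$$g_h^k:=-g_f^{k-1}-\mu_k(z_h^k-x^k)\in\partial_{\varepsilon_k}h(z_h^k).$$

**Step 2** (Descent test). Put $V_k=F(x^k)-\ell_k(z_h^k)$. If
$$F(z_h^k)\le F(x^k)-\beta(V_k-\theta_k),$$
set $x^{k+1}=z_h^k$ (descent step). Otherwise set $x^{k+1}=x^k$ (null step).

**Step 3** (Proximal parameter). Choose $\mu_{k+1}\in[\mu_{\min},\mu_{\max}]$, with $\mu_{k+1}\ge\mu_k$ after a null step.

**Step 4** ($f$-subproblem). Find $z_f^k$ such that
$$g_f^k:=-g_h^k-\mu_{k+1}(z_f^k-x^{k+1})\in\partial_{\varepsilon_k}f(z_f^k).$$
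Increase $k$ by one and return to Step 1.

**Remarks**

(i) The predicted decrease used in [12] is $v_k=V_k-e_k$. Hence $\theta_k=e_k$ gives the test of [12], and every run of Algorithm II of [12] with bounded $\mu_k$ is a run of Algorithm A. Since $v_k$ may be negative, that test does not enforce monotonicity. The choice $\theta_k\equiv0$ does, and we call it the *safeguarded test*. The case $\varepsilon_k\equiv\theta_k\equiv0$ is the exact method of [11].

(ii) The inclusions in Steps 1 and 4 are those on which the analysis of [12] rests. They imply that $z_h^k$ and $z_f^k$ are $\varepsilon_k$-minimizers of the subproblems. The converse is false in general, and we take the inclusions as the definition of an approximate solution.

(iii) In [12, Theorem 2] an upper bound on $\mu_k$ is assumed only for the statement about multipliers. With errors, the primal statements can fail without it too. Take $h=0$, $f(y,t)=|y|+2|t|$, $x^k\equiv(1,0)$ and $\mu_k=8/\varepsilon_{k-1}$, where $\varepsilon_k\in(0,1)$ decreases. Put $g_h^k=0$, $g_f^k=(1,2)$ and $z_f^{k-1}=z_h^k=(1,0)-(1,2)/\mu_k$. Then the inclusions hold, $F(z_h^k)=1+3/\mu_k$ and $v_k=-3/\mu_k$. So every step is null, Step 3 of [12] permits these increases of $\mu_k$, and the center stays at a nonoptimal point.

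The functions $\bar h_k$, $\bar f_k$ and $\ell_k$ are affine minorants of $h$, $f$ and $F$. Define
$$\alpha_k=F(x^k)-\ell_k(x^k)\ge0,$$
$$D_k=F(x^k)-\min(\ell_k+w_k),\qquad D_k^+=F(x^{k+1})-\min(\ell_k+w_{k+1}).$$
Since $s_k=\mu_k(x^k-z_h^k)$, we have $V_k=\alpha_k+\|s_k\|^2/\mu_k$ and $D_k=\alpha_k+\|s_k\|^2/(2\mu_k)$. Therefore
$$0\le\alpha_k\le D_k\le V_k\le2D_k,\qquad \|s_k\|^2\le\mu_kV_k. \tag{2}$$
Step 2 also gives
$$F(x^{k+1})\le F(x^k)-\beta V_k+\theta_k\qquad(k\in K). \tag{3}$$

**Lemma 1.** *The following estimates hold for all $k\ge1$.*

(a) $D_{k+1}+\dfrac{\|g_f^k-g_f^{k-1}\|^2}{2\mu_{k+1}}+\dfrac{\mu_{k+1}}2\|d_k\|^2\le D_k^++e_{k+1}$.

(b) *If $k\notin K$, then $D_k^+\le D_k$. If $k\in K$, then $D_k^+\le(1+\mu_{\max}/\mu_{\min})V_k+\theta_k$.*

(c) *If $k+1\notin K$, then $(1-\beta)V_{k+1}\le f(z_h^{k+1})-f(z_f^k)-\langle g_f^k,d_k\rangle+e_{k+1}$.*

*Proof.* (a) Let $\ell'=\bar h_k+\bar f_k$, $w=w_{k+1}$ and $\mu=\mu_{k+1}$. The point $z_f^k$ minimizes $\ell'+w$. At this point $\bar f_k\ge\bar f_{k-1}-\varepsilon_k$, and the gradient of $\ell_k+w$ is $g_f^{k-1}-g_f^k$. Hence
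$$\min(\ell'+w)\ge(\ell_k+w)(z_f^k)-\varepsilon_k=\min(\ell_k+w)+\frac{\|g_f^k-g_f^{k-1}\|^2}{2\mu}-\varepsilon_k .$$
Likewise $z_h^{k+1}$ minimizes $\ell_{k+1}+w$, and $\bar h_{k+1}\ge\bar h_k-\varepsilon_{k+1}$ at that point. So
$$\min(\ell_{k+1}+w)\ge(\ell'+w)(z_h^{k+1})-\varepsilon_{k+1}=\min(\ell'+w)+\frac\mu2\|d_k\|^2-\varepsilon_{k+1}.$$
Adding the two inequalities proves (a).

(b) We have $D_k^+=F(x^{k+1})-\ell_k(x^{k+1})+\|s_k\|^2/(2\mu_{k+1})$. At a null step use $\mu_{k+1}\ge\mu_k$. At a descent step use (2) and
$$F(x^{k+1})-\ell_k(x^{k+1})=F(x^{k+1})-F(x^k)+V_k\le V_k+\theta_k .$$

(c) Failure of the test gives $F(z_h^{k+1})-\ell_{k+1}(z_h^{k+1})>(1-\beta)V_{k+1}$. The left side of this inequality equals the right side of (c). □

## 3. Functions with property (P)

**Definition.** A closed proper convex function $\varphi$ has *property (P) at* $x\in\operatorname{dom}\varphi$ if, for all $a,u\in\partial\varphi(x)$, there are $\delta,C>0$ such that
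$$\langle u-a,z-x\rangle\le C\varepsilon \tag{4}$$
whenever $\varepsilon\ge0$, $g\in\partial_\varepsilon\varphi(z)$ and $\|z-x\|+\|g-a\|+\varepsilon<\delta$.

The name comes from approximation theory, see Brown [3], Reif [17] and Balashov [1]. A convex set $A$ has property (P) if, for all $a,u\in A$, some fixed positive multiple of $u-a$ can be added to every point of $A$ near $a$ without leaving $A$. This implies (4) at $x=0$ for the support function of a compact such set. The next lemma is the counterpart for functions of known facts about these sets.

**Lemma 2.** *A closed proper convex function $\varphi$ has property (P) at $x\in\operatorname{dom}\varphi$ in each of the following cases.*

(a) *No nonzero linear function attains its maximum over $\partial\varphi(x)$ at two different points. This includes the cases where $\varphi$ is differentiable at $x$, where $n=1$, and where $\varphi$ is the Euclidean norm.*

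(b) *The domain of $\varphi$ is a finite union of polyhedra, on each of which $\varphi$ agrees with a $C^1$ function on $R^n$.*

(c) *$\varphi=\varphi_0+\sum_{i=1}^m\varphi_i(A_i\,\cdot+c_i)$, where $\varphi_0$ is closed, proper and convex with property (P) at $x$, and each $\varphi_i$, $i\ge1$, is finite and convex with property (P) at $A_ix+c_i$.*

*Proof.* Suppose (4) fails for some $a,u$. Then there is a sequence $(z_j,g_j,\epsilon_j)\to(x,a,0)$ with
$$g_j\in\partial_{\epsilon_j}\varphi(z_j),\qquad \langle u-a,z_j-x\rangle>j\epsilon_j. \tag{5}$$
In particular $u\ne a$ and $z_j\ne x$. We pass to subsequences freely.

(a) Let $(z_j-x)/\|z_j-x\|\to d$. For every $u'\in\partial\varphi(x)$, adding two subgradient inequalities gives $\langle u'-g_j,z_j-x\rangle\le\epsilon_j$. If $\langle u'-a,d\rangle>0$ for some such $u'$, then $\|z_j-x\|\le C\epsilon_j$ for large $j$, contrary to (5). Otherwise $a$ is the unique maximizer of $\langle\cdot,d\rangle$ over $\partial\varphi(x)$. Then $\langle u-a,d\rangle<0$, again contrary to (5).

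(b) We may assume that all $z_j$ lie in one of the polyhedra, say $Q$, on which $\varphi=q$ with $q\in C^1$. Then $x\in Q$, and the cone generated by $Q-x$ is finitely generated. By Carathéodory's theorem we may assume that
$$z_j-x=\sum_{i=1}^m\lambda_{ij}p_i,\qquad\lambda_{ij}\ge0,$$
with fixed linearly independent vectors $p_i\in Q-x$. Then $\lambda_{ij}\to0$, so $z_j-\lambda_{ij}p_i\in Q$ for large $j$. The $\epsilon_j$-subgradient inequality at this point yields
$$\lambda_{ij}(\gamma_i+o(1))\le\epsilon_j,\qquad\text{where }\gamma_i=\langle\nabla q(x)-a,p_i\rangle .$$
Thus $\lambda_{ij}\gamma_i\le2\epsilon_j$ for large $j$, whatever the sign of $\gamma_i$. Also $\langle u,p_i\rangle\le\varphi'(x;p_i)=\langle\nabla q(x),p_i\rangle$. Hence
$$\langle u-a,z_j-x\rangle\le\sum_i\lambda_{ij}\gamma_i\le2m\epsilon_j,$$
contrary to (5).

(c) Put $A_0=I$ and $c_0=0$. The functions $\varphi_1,\dots,\varphi_m$ are finite, so the calculus of approximate subdifferentials [7, Section XI.3] gives
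$$\partial_\varepsilon\varphi(z)\subset\sum_{i=0}^mA_i^T\partial_\varepsilon\varphi_i(A_iz+c_i)\qquad(\varepsilon\ge0).$$
Write $g_j=\sum_iA_i^Tg_{ij}$ and $u=\sum_iA_i^Tu_i$ accordingly. For $i\ge1$ the sequence $\{g_{ij}\}_j$ is bounded because $\varphi_i$ is finite. Hence $\{g_{0j}\}_j$ is bounded too. We may assume that $g_{ij}\to a_i\in\partial\varphi_i(A_ix+c_i)$, so that $a=\sum_iA_i^Ta_i$. For large $j$, property (P) of the $\varphi_i$ gives
$$\langle u-a,z_j-x\rangle=\sum_i\langle u_i-a_i,A_i(z_j-x)\rangle\le C\epsilon_j,$$
contrary to (5). □

For example, property (P) holds everywhere on the domain of any finite sum of differentiable convex functions, polyhedral functions, Euclidean norms of affine maps, and finite univariate convex functions of affine forms.

The next lemma turns (4) into convergence. Its final step adapts the classical argument for Fejér sequences relative to a set with interior points, see [2, Chapter 5]. Here the interior point is taken in the convex hull of the accumulation points. The statement was suggested by the stability of reflection on polyhedra under uniformly small perturbations, see [5].

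**Lemma 3.** *Let $\{\omega_k\}\subset R^n$ be bounded, let $\Omega$ be its set of accumulation points, and suppose $\Delta_k:=\omega_{k+1}-\omega_k\to0$. Let $\varepsilon_k\ge0$ be summable. Assume that for all $a,u\in\Omega$ there are $\delta,C>0$ such that*
$$\langle\Delta_k,u-a\rangle\ge-C\varepsilon_k\quad\text{for all large }k\text{ with }\|\omega_k-a\|<\delta. \tag{6}$$
*Then $\{\omega_k\}$ converges.*

*Proof.* Suppose that the linear space $L$ parallel to $\operatorname{aff}\Omega$ is nontrivial, and let $P$ be the orthogonal projector onto $L$. Choose an affine basis $u_0,\dots,u_m\in\Omega$ of $\operatorname{aff}\Omega$, with barycenter $\bar u$. The vectors $u_i-\bar u$ span $L$ and sum to zero. So there is $\rho>0$ with
$$\min_i\langle\Delta,u_i-\bar u\rangle\le-\rho\|P\Delta\|\qquad\text{for all }\Delta\in R^n .$$

For each $a\in\Omega$ choose a radius $\delta(a)\le\rho/4$ for which (6) holds with each of $u_0,\dots,u_m$. Finitely many of the resulting open balls cover the compact set $\Omega$, and their union contains $\omega_k$ for all large $k$. Let $a$ be the center of such a ball containing $\omega_k$. With one constant $C$ for all these balls,
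$$\langle\Delta_k,a-\bar u\rangle\le\min_i\langle\Delta_k,u_i-\bar u\rangle+C\varepsilon_k\le-\rho\|P\Delta_k\|+C\varepsilon_k .$$
Since $a-\bar u\in L$ and eventually $\|\Delta_k\|\le\rho/2$, we obtain for large $k$
$$\begin{aligned}\|P(\omega_{k+1}-\bar u)\|^2-\|P(\omega_k-\bar u)\|^2&=2\langle\Delta_k,a-\bar u\rangle+2\langle P\Delta_k,\omega_k-a\rangle+\|P\Delta_k\|^2\\&\le-\rho\|P\Delta_k\|+2C\varepsilon_k .\end{aligned}$$
Therefore $\sum_k\|P\Delta_k\|<\infty$, and $\{P\omega_k\}$ converges. But $P$ is injective on $\operatorname{aff}\Omega$, so $\Omega$ is a single point. This contradicts $L\neq\{0\}$. □

## 4. Convergence analysis

Throughout this section we assume
$$\varepsilon_k\to0,\qquad\sum_k\theta_k<\infty. \tag{7}$$
This covers the test of [12] with summable errors, and the safeguarded test with any errors tending to zero.

**Lemma 4.** *Suppose that $F(y)\le F(x^k)$ for some $y$ and all large $k$. Then $\|x^k-y\|$ converges, the sequences $\{z_h^k\}$, $\{z_f^k\}$, $\{g_h^k\}$, $\{g_f^k\}$ are bounded, and*
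$$V_{k+1}\le C(\|d_k\|+e_{k+1})\qquad\text{whenever }k+1\notin K. \tag{8}$$
*Moreover, $V_k$, $s_k$, $d_k$ and $g_f^k-g_f^{k-1}$ tend to zero.*

*Proof.* By (3), $\{F(x^k)\}$ is bounded above and $\sum_{k\in K}V_k<\infty$. By Lemma 1(b), $D_k^+\to0$ along $K$. For large $k\in K$,
$$\langle s_k,y-x^{k+1}\rangle=\ell_k(y)-\ell_k(x^{k+1})\le F(y)-F(x^k)+V_k\le V_k .$$
Since $x^{k+1}=x^k-s_k/\mu_k$, it follows that $\|x^{k+1}-y\|^2\le\|x^k-y\|^2+2V_k/\mu_{\min}$. Hence $\|x^k-y\|$ converges.

Next we show that $\{D_k\}$ is bounded. Let $M$ be a Lipschitz constant of $f$ on a ball containing all points within distance one of the centers. Comparing $\bar f_k$ with $f$ on the unit ball around $x^{k+1}$ gives
$$\|g_f^k\|\le M+\alpha_{k+1}\le M+V_{k+1}. \tag{9}$$

Suppose first that $\|d_k\|\le1/2$. Write $x=x^{k+1}$, $z=z_h^{k+1}$, $V=V_{k+1}$ and
$$p=\tfrac12(x+z)=\tfrac12\big((x+d_k)+z_f^k\big).$$
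By the definition of $V$ and by (9),
$$h(z)+f(z_f^k)=F(x)-V+e_{k+1}-\langle g_f^k,d_k\rangle\le F(x)+e_{k+1}+\tfrac12(M-V).$$
Convexity then gives
$$2F(p)\le h(x)+f(x+d_k)+h(z)+f(z_f^k)\le2F(x)+M+e_{k+1}-\tfrac12V .$$
The function $F$ has an affine minorant, and $\|p-x\|\le C\sqrt V$ by (2). Thus $V\le C(1+\sqrt V)$, which bounds $V$ and $D_{k+1}$ independently of $k$.

Suppose instead that $\|d_k\|>1/2$ and that $k$ is large. Then Lemma 1(a) gives $D_{k+1}\le D_k^+$. By Lemma 1(b), $D_k^+$ is at most $D_k$ if $k\notin K$, and is uniformly bounded for $k\in K$.

Together, the two cases show that $\{D_k\}$ is bounded. Now (2), (9) and Steps 1 and 4 show that the four sequences in the statement are bounded. Lemma 1(c) then gives (8).

Finally, fix $\eta>0$, and let $k$ be large with $D_{k+1}>\eta$. Since $V_j$ and $D_j^+$ tend to zero along $K$, we have $k+1\notin K$ by (2) and $k\notin K$ by Lemma 1(a). By (8), $\|d_k\|\ge\eta/(2C)$. Lemma 1(a),(b) then gives $D_{k+1}\le D_k-c_\eta$ with some $c_\eta>0$ independent of $k$. Thus
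$$D_{k+1}\le\max\{\eta,\,D_k-c_\eta\}\qquad\text{for all large }k,$$
and so $D_k\le\eta$ eventually. Hence $D_k\to0$. The remaining assertions follow from (2) and Lemma 1(a),(b). □

We can now prove the main result.

**Theorem 1.** *Under (7), Algorithm A has the following properties.*

(1) *$F(x^k)\to\inf F$, and the convergence is monotone if $\theta_k\equiv0$.*

(2) *If $\operatorname{Argmin}F\ne\emptyset$, then $\{x^k\}$ converges to a point $\hat x\in\operatorname{Argmin}F$.*

(3) *If $\operatorname{Argmin}F=\emptyset$, then $\|x^k\|\to\infty$.*

(4) *If $\operatorname{Argmin}F\ne\emptyset$, then $z_h^k\to\hat x$ and $z_f^k\to\hat x$. The sequences $\{g_f^k\}$ and $\{g_h^k\}$ are bounded, $g_h^k+g_f^{k-1}\to0$ and $g_h^k+g_f^k\to0$. Every accumulation point of $\{g_f^k\}$ belongs to $\partial f(\hat x)\cap(-\partial h(\hat x))$.*

(5) *If $\operatorname{Argmin}F\ne\emptyset$, $\sum_k\varepsilon_k<\infty$, and $f$ and $h$ have property (P) at $\hat x$, then*
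$$(g_f^k,g_h^k)\to(\hat g,-\hat g)\qquad\text{for some }\hat g\in\partial f(\hat x)\cap(-\partial h(\hat x)).$$

*Proof.* By (3), the sequence $F(x^k)+\sum_{j\ge k}\theta_j$ is nonincreasing. So $F(x^k)$ has a limit $F_\infty\in[-\infty,\infty)$.

Suppose that a point $y$ as in Lemma 4 exists. For every $x$,
$$F(x)\ge\ell_k(x)=F(x^k)-V_k+\langle s_k,x-z_h^k\rangle\to F_\infty ,$$
so $F_\infty=\inf F$. Since $F$ is closed, an accumulation point $\hat x$ of the bounded sequence $\{x^k\}$ is a minimizer. Lemma 4 with $y=\hat x$ then gives $x^k\to\hat x$.

Such a point $y$ exists if $\operatorname{Argmin}F\neq\emptyset$, which proves (2). It would also exist if $F_\infty>\inf F$, which proves (1). By (1), any accumulation point of $\{x^k\}$ is a minimizer, which proves (3).

For (4), Lemma 4 gives $z_h^k=x^k-s_k/\mu_k\to\hat x$ and $z_f^k=z_h^{k+1}-d_k\to\hat x$. It also gives $g_h^k+g_f^k=s_k+g_f^k-g_f^{k-1}\to0$. The last assertion follows by passing to the limit in the $\varepsilon_k$-subgradient inequalities.

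To prove (5), put
$$\omega_k=g_f^{k-1}-\mu_k(x^k-\hat x).$$
Steps 1 and 4 give, respectively,
$$\omega_k=-g_h^k-\mu_k(z_h^k-\hat x),\qquad\omega_{k+1}=-g_h^k-\mu_{k+1}(z_f^k-\hat x).$$
Hence, for descent and null steps alike,
$$\Delta_k:=\omega_{k+1}-\omega_k=\mu_k(z_h^k-\hat x)-\mu_{k+1}(z_f^k-\hat x). \tag{10}$$
By (4), $\{\omega_k\}$ is bounded, and $\Delta_k$, $\omega_k-g_f^k$ and $\omega_k+g_h^k$ tend to zero. In particular, the accumulation points of $\{\omega_k\}$ are multipliers.

Let $a$ and $u$ be two such accumulation points. Apply property (P) to $f$ with the pair $(a,u)$, and to $h$ with the pair $(-a,-u)$. We obtain $\delta,C>0$ such that, for all large $k$ with $\|\omega_k-a\|<\delta$,
$$\langle u-a,z_f^k-\hat x\rangle\le C\varepsilon_k,\qquad\langle u-a,z_h^k-\hat x\rangle\ge-C\varepsilon_k .$$
By (10), $\langle\Delta_k,u-a\rangle\ge-2\mu_{\max}C\varepsilon_k$ for these $k$. Lemma 3 shows that $\{\omega_k\}$ converges, and (5) follows. □

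We turn to rates. A convex function is *piecewise linear-quadratic* (PLQ) if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. We use three known facts.

- The conjugate of a proper convex PLQ function is PLQ [18, Theorem 11.14].
- If a proper convex PLQ function $F$ has a minimizer, then on each sublevel set $F-\min F\ge\gamma\operatorname{dist}(\cdot,\operatorname{Argmin}F)^2$ for some $\gamma>0$ [13].
- For a polyhedron $Q$ and a matrix $A$ there is $C$ such that $\operatorname{dist}(\pi,Q\cap A^{-1}r)\le C\|A\pi-r\|$ for all $\pi\in Q$ and all $r\in AQ$. This is Hoffman's bound [8].

Fix $\mu>0$. For $x\in\operatorname{dom}h$ and $\pi=(a,b)\in R^{2n}$ put
$$\Psi_x(\pi)=[f(x)+f^*(a)-\langle a,x\rangle]+[h(x)+h^*(b)-\langle b,x\rangle]+\frac{\|a+b\|^2}{2\mu}.$$
All three terms are nonnegative. Since $f$ is finite, Fenchel duality gives
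$$\min\Psi_x=G(x):=F(x)-\min_y\Big\{F(y)+\frac\mu2\|y-x\|^2\Big\}.$$
The following error bound is of the type used by Luo and Tseng [16]. What matters here is that it is uniform in $x$.

**Lemma 5.** *Let $f$ and $h$ be PLQ, let $X\subset\operatorname{dom}h$ be bounded, and let $R>0$. There is $C$ such that*
$$\operatorname{dist}(\pi,\operatorname{Argmin}\Psi_x)^2\le C\,(\Psi_x(\pi)-G(x))$$
*whenever $x\in X$ and $\Psi_x(\pi)\le R$.*

*Proof.* If $\Psi_x(a,b)\le R$, then $a\in\partial_Rf(x)$ and $\|a+b\|^2\le2\mu R$. So these sublevel sets are compact, and they are bounded uniformly in $x\in X$.

Let $B\pi=a+b$. The domain of $\Psi_x$ is a union of polyhedra $Q_1,\dots,Q_N$ that do not depend on $x$. On $Q_i$, up to a term independent of $\pi$,
$$\Psi_x(\pi)=\tfrac12\langle H_i\pi,\pi\rangle+\langle c_i,\pi\rangle-\langle x,B\pi\rangle .$$
We may assume that $H_i-B^TB/\mu$ is positive semidefinite. Indeed, the quadratic that represents $f^*(a)+h^*(b)$ on $Q_i$ may be composed with the projection onto $\operatorname{aff}Q_i$.

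Let $\pi\in Q_i$ satisfy $\Psi_x(\pi)\le R$, and let $\bar\pi$ minimize $\Psi_x$ over $Q_i$. Then
$$\Gamma:=\Psi_x(\pi)-\Psi_x(\bar\pi)=\langle H_i\bar\pi+c_i-B^Tx,\pi-\bar\pi\rangle+\tfrac12\langle H_i(\pi-\bar\pi),\pi-\bar\pi\rangle .$$
Both terms are nonnegative, and $\Gamma\le R$. The second term gives
$$\|H_i(\pi-\bar\pi)\|+\|B(\pi-\bar\pi)\|\le C\sqrt\Gamma .$$
Since $\bar\pi$ and $x$ are bounded, the first term then gives $|\langle c_i,\pi-\bar\pi\rangle|\le C\sqrt\Gamma$.

Every point of $Q_i$ at which $H_i$, $B$ and $\langle c_i,\cdot\rangle$ take the same values as at $\bar\pi$ minimizes $\Psi_x$ over $Q_i$. Hoffman's bound provides such a point $\pi'$ within distance $C\sqrt\Gamma$ of $\pi$, with $C$ independent of $x$.

If $\pi'$ is not a global minimizer of $\Psi_x$, then by convexity it is not a local one. It therefore lies in a piece $Q_j$ on which the minimum of $\Psi_x$ is strictly smaller, and we repeat the construction from $\pi'$ in $Q_j$. No piece is used twice, so a global minimizer is reached in at most $N$ moves. Each move has length at most $C(\Psi_x(\pi)-G(x))^{1/2}$. □

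**Theorem 2.** *Let $f$ and $h$ be PLQ, $\operatorname{Argmin}F\ne\emptyset$ and $\mu_k\equiv\mu$. Suppose that $\varepsilon_k+\theta_k=O(e^{-c_0\sqrt k})$ for some $c_0>0$. Then there are $C,c>0$, depending on the problem and the run, such that*
$$F(x^k)-F(\hat x)+\|x^k-\hat x\|+\|g_f^k-\hat g\|+\|g_h^k+\hat g\|\le Ce^{-c\sqrt k}\qquad(k\ge1).$$

*Proof.* The limits $\hat x$ and $\hat g$ exist by Theorem 1 and Lemma 2(b).

We first estimate the progress of null steps. Let $x=x^{k+1}$ and $\pi=(g_f^k,g_h^{k+1})$. For $g\in\partial_\varepsilon\varphi(z)$ we have $0\le\varphi(z)+\varphi^*(g)-\langle g,z\rangle\le\varepsilon$, and hence $z\in\partial_\varepsilon\varphi^*(g)$. Together with $x-s_{k+1}/\mu=z_h^{k+1}$, this gives
$$\Psi_x(\pi)\le D_{k+1}\le\Psi_x(\pi)+e_{k+1},\qquad(-d_k,0)\in\partial_{e_{k+1}}\Psi_x(\pi).$$
The centers and the numbers $D_k$ are bounded, so Lemma 5 applies. Thus $\Gamma=\Psi_x(\pi)-G(x)$ satisfies $\Gamma\le\|d_k\|\sqrt{C\Gamma}+e_{k+1}$. Writing $E_k=D_k-G(x^k)$, we obtain
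$$0\le E_{k+1}\le C\|d_k\|^2+3e_{k+1}.$$
For $k\notin K$, Lemma 1 gives $E_{k+1}+\frac\mu2\|d_k\|^2\le E_k+e_{k+1}$. Consequently there is $\chi\in(0,1)$ with
$$E_{k+1}\le\chi E_k+Ce_{k+1},\qquad\|d_k\|^2\le C(E_k+e_{k+1})\qquad(k\notin K). \tag{11}$$

Next we estimate the progress of descent steps. Let $\delta_k=F(x^k)-F(\hat x)$, and let $\gamma$ be the quadratic growth constant of $F$ on a sublevel set containing all centers. In the definition of $G(x^k)$, move from $x^k$ the fraction $\tau=\min\{1,\gamma/\mu\}$ of the way to the nearest minimizer. This gives $G(x^k)\ge\tau\delta_k-\tau^2\mu\delta_k/(2\gamma)\ge\tau\delta_k/2$. Hence $V_k\ge\tau\delta_k/2$ for all $k$, and (3) yields
$$\delta_{k+1}\le(1-\beta\tau/2)\delta_k+\theta_k,\qquad\beta V_k\le\delta_k+\theta_k\qquad(k\in K). \tag{12}$$

Call a sequence *fast* if it is $O(e^{-c\sqrt k})$ for some $c>0$. Square roots and tail sums of nonnegative fast sequences are fast. For large $N$, put $m=\lfloor\sqrt N\rfloor$ and choose $m$ disjoint blocks of $m$ consecutive indices in $[N,2N)$. We claim that
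$$V_j\le Ce^{-c\sqrt N}\qquad\text{for some }j\in[N,2N), \tag{13}$$
with $C$ and $c$ independent of $N$. There are two cases.

- Some block consists of null steps. Let $j$ be its last index. By (11), $E_{j-1}\le C\chi^{m-2}+C\sup_{k\ge N}e_k$. The second inequality of (11) and (8) then give (13).
- Every block contains a descent step. Let $j$ be one in the last block. By (12), $\delta_j\le(1-\beta\tau/2)^{m-1}\delta_N+\sum_{k\ge N}\theta_k$. The second inequality of (12) then gives (13).

For $k\ge2N$ we now have $\delta_k\le2V_j/\tau+\sum_{i\ge N}\theta_i$. So $\{\delta_k\}$ is fast. By (12) and Lemma 1(b), $D_k^+$ is fast along $K$. For $k\ge2N$, Lemma 1(a),(b) also gives
$$D_k\le\max\Big\{D_j,\sup_{i\in K,\,i\ge N}D_i^+\Big\}+\sum_{i>N}e_i ,$$
so $\{D_k\}$ is fast. By (2) and Lemma 1, the sequences $\|s_k\|$, $\|x^{k+1}-x^k\|$ and $\|g_f^k-g_f^{k-1}\|$ are fast as well. Summing the last two from $k$ to infinity and using $g_h^k=s_k-g_f^{k-1}$ completes the proof. □

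## 5. Sharpness of the results

We first show that the two additional hypotheses of Theorem 1(5) are needed. Points of $R^2$ are written $(y,t)$. Define $\psi(y)=y^4\sin\ln|y|$, with $\psi(0)=0$, and
$$p(y,t)=|t|,\qquad q(y,t)=|t-\psi(y)|+2y^4 .$$
The function $\psi$ is $C^2$, with $|\psi'(y)|\le5|y|^3$ and $|\psi''(y)|\le18y^2$. So $q$ is the maximum of the two convex $C^2$ functions $2y^4\pm(t-\psi(y))$. Every subgradient of $q$ at $(y,t)$ has the form
$$(\kappa y^3,\lambda)\qquad\text{with }3\le\kappa\le13,\quad|\lambda|\le1. \tag{14}$$
The origin is the unique minimizer of $p+q$, and the set of multipliers is $\{0\}\times[-1,1]$.

**Theorem 3.** (a) *Let $\varepsilon_k\to0$ and $\sum_k\varepsilon_k=\infty$. For $f=h=|\cdot|$ on $R$ there is a run of Algorithm A with $\mu_k\equiv1$ in which $\{g_f^k\}$ diverges.*

(b) *Let $(h,f)$ be $(p,q)$ or $(q,p)$, and let $\varepsilon_k\equiv\theta_k\equiv0$. Let $\beta$ and $\{\mu_k\}$ be any parameters admitted by Algorithm A. Suppose that the first coordinate of $x^2$ is nonzero, as happens when $z_f^0=0$ and the first coordinate of $x^1$ is nonzero. Then every point of $\{0\}\times[-1,1]$ is an accumulation point of $\{g_f^k\}$.*

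*Proof.* (a) Choose $u_k\in[-1,1]$ with $|u_k-u_{k-1}|\le\varepsilon_k/2$, taking each of the values $\pm1$ infinitely often. Put $z_f^0=0$, $g_f^0=u_0$, and for $k\ge1$
$$x^k=z_h^k=0,\qquad g_h^k=-u_{k-1},\qquad z_f^k=u_{k-1}-u_k,\qquad g_f^k=u_k .$$
Since $|z_f^k|-u_kz_f^k\le\varepsilon_k$, this is a run of the algorithm.

(b) Write $x^k=(y_k,t_k)$ and $r_k=|y_k|$, and let $\zeta_k$ be the first coordinate of $z_h^k$. Subgradients of $p$ have first coordinate zero. If $f=q$, Steps 1 and 4 therefore show that $z_f^{k-1}$ also has first coordinate $\zeta_k$ for $k\ge2$. In both cases, (14) gives
$$y_k=\zeta_k+\kappa_k\zeta_k^3/\mu_k,\qquad3\le\kappa_k\le13\qquad(k\ge2).$$
Hence, for $k\geq2$,
$$r_k>0,\qquad0\le r_k-r_{k+1}\le13r_k^3/\mu_{\min}. \tag{15}$$
By Theorem 1, $r_k\to0$ and $s_k\to0$. Since $|t_k|\le F(x^k)$,
$$3r_k^4\ge F(y_k,0)\ge\ell_k(y_k,0)\ge F(x^k)-V_k-\|s_k\|F(x^k).$$
So for large $k$,
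$$F(x^k)\le2V_k+6r_k^4. \tag{16}$$

Fix $\sigma\in\{-1,1\}$ and $\eta\in(0,1)$. There are arbitrarily small $\rho>0$ such that $\sigma\psi(y)\ge y^4/2$ whenever $\rho\le|y|\le2\rho$. For such $\rho$ let
$$J=\{k\in K:\ k\ge2,\ \rho\le r_k\le2\rho\}.$$
By (15), $|J|\ge c\rho^{-2}$ for small $\rho$, and $\min J\to\infty$ as $\rho\to0$.

We claim that, for small $\rho$, some $k\in J$ satisfies $V_k\le\eta r_k^4$. Otherwise (16) gives $F(x^k)\le8V_k/\eta$ for all $k\in J$, and so $F(x^{k+1})\le(1-\beta\eta/8)F(x^k)$ for these $k$. At the last index $k$ of $J$ this implies
$$2\rho^4\le F(x^k)\le(1-\beta\eta/8)^{c\rho^{-2}-1}F(x^1),$$
which is false for small $\rho$.

Take $k$ as in the claim. Let $\nu,\lambda\in[-1,1]$ be the slopes in $t$ of the minorants of $p$ and $q$ that make up $\ell_k$. Comparing these minorants with $p$ at $(y_k,0)$ and with $q$ at $(y_k,\psi(y_k))$ gives
$$\eta r_k^4\ge\alpha_k\ge\big(|t_k|-\nu t_k\big)+\big(|t_k-\psi(y_k)|-\lambda(t_k-\psi(y_k))\big).$$
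Both terms on the right are nonnegative. At least one of $\sigma t_k$ and $\sigma(\psi(y_k)-t_k)$ is at least $r_k^4/4$. Therefore
$$1-\sigma\nu\le4\eta\qquad\text{or}\qquad1+\sigma\lambda\le4\eta .$$

Now $|\nu+\lambda|\le\|s_k\|\to0$, and $\eta$ and $\sigma$ are arbitrary. So the second coordinate of $g_f^k$ accumulates at both $1$ and $-1$. Its first coordinate tends to zero by Theorem 1(4), and $g_f^k-g_f^{k-1}\to0$ by Lemma 4. Hence the whole segment consists of accumulation points. □

The function $p$ is polyhedral, so property (P) for just one of $f$ and $h$ is not enough. By Lemma 2(a), no such example exists for $n=1$.

The last result shows that $\sqrt k$ in Theorem 2 cannot be replaced by a function of larger order.

**Theorem 4.** *For every $\beta\in(0,1)$ there are a positive definite quadratic form $h$ on $R^2$ and an exact run of Algorithm A, with $f(y,t)=|t|$ and $\mu_k\equiv1$, for which $\hat x=\hat g=0$ and*
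$$\min\{F(x^k),\ \|x^k\|,\ \|g_f^k\|\}\ge c\,e^{-C\sqrt k}\qquad(k\ge1).$$

*Proof.* Put $\kappa=1-\beta/4$, $\kappa_0=1-\beta/2$, $b=\beta/8$ and
$$S=\begin{pmatrix}\kappa+2b^2&-b\\-b&1/2\end{pmatrix}.$$
Both $S$ and $I-S$ are positive definite, so $h(x)=\frac12\langle(S^{-1}-I)x,x\rangle$ is positive definite. Clearly $\hat x=\hat g=0$. Start from $x^1=(\eta,0)$, $z_f^0=0$ and $g_f^0=(0,-2b\eta)$, where $\eta>0$ is sufficiently small in terms of $\beta$.

Write $x^k=(y_k,t_k)$ and $g_f^{k-1}=(0,\lambda_k)$. Step 1 gives $z_h^k=S(y_k,t_k-\lambda_k)^T$. If $\tau_k$ denotes the second coordinate of $z_h^k$, this means that
$$t_k-\lambda_k=2\tau_k+2by_k,\qquad z_h^k=(\kappa y_k-2b\tau_k,\ \tau_k). \tag{17}$$
We prove by induction that $z_f^{k-1}$ lies on the line $t=0$ and that
$$0<y_k\le\eta,\qquad0\le t_k\le y_k^{3/2},\qquad0\le\tau_k\le b(\eta-y_k). \tag{18}$$
These statements hold for $k=1$, where $\tau_1=0$.

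Assume them for $k$. Then $|\lambda_k|\le2\eta$ and $\bar f_{k-1}(y,t)=\lambda_kt$. At a descent step, the test and $h\ge0$ give
$$(1-2\eta)\tau_k\le(1-\beta)F(x^k)\le(1-\beta)(y_k^{3/2}+Cy_k^2),$$
where $C$ depends only on $\beta$. Since $1-\beta<\kappa_0^2<\kappa_0^{3/2}$, for small $\eta$ this inequality and (17) yield
$$\tau_k\le(\kappa_0y_k)^{3/2},\qquad\kappa_0y_k\le y_{k+1}\le\kappa y_k\qquad(k\in K). \tag{19}$$
So the first two conditions of (18) hold for $k+1$, and this is trivial at a null step.

The second coordinate of $x^{k+1}-g_h^k$ is $t_{k+1}-(t_k-\lambda_k)+\tau_k$, which lies in $[-1,1]$ for small $\eta$. Hence Step 4 puts $z_f^k$ on the line $t=0$, and $\lambda_{k+1}$ equals this number. By (17),
$$\tau_{k+1}=\tfrac12\tau_k+b(y_k-y_{k+1}). \tag{20}$$
This gives the third condition of (18) and completes the induction.

Let $k$ be the $j$-th descent step, and suppose that the next one is $k+1+i$. By (19) and (20),
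$$2^{-i}\,b(1-\kappa)y_{k+1}\le\tau_{k+1+i}\le y_{k+1}^{3/2},\qquad y_{k+1}\le\eta\kappa^j .$$
Therefore $i\ge cj-C$. It follows that the first $k$ iterations contain at most $C\sqrt k$ descent steps, and (19) gives $y_k\ge\eta\kappa_0^{C\sqrt k}$.

Finally, $F(x^k)\ge cy_k^2$ and $\|x^k\|\ge y_k$. By (17) and (18), for small $\eta$,
$$\|g_f^{k-1}\|=|\lambda_k|\ge2by_k-y_k^{3/2}\ge by_k .$$
The three lower bounds follow. □
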